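\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Non-negative and dimension-free estimation of $\tr(\Sigma^2)$
in the multivariate linear model under non-normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
High-dimensional MANOVA and GMANOVA statistics are standardized by an
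estimator of $\tr(\Sigma^2)$, where $\Sigma$ is the $p\times p$ error
covariance matrix. We ask which designs admit a non-negative unbiased
estimator of this quantity, and which admit an estimator whose accuracy
does not depend on $p$, when the errors are i.i.d.\ with an unknown
distribution. Both questions are governed by the dimension $\nu$ of the
space of symmetric zero-diagonal matrices that annihilate the $N\times k$
design matrix. For $p\ge N$, a non-negative unbiased estimator exists if
and only if $\nu\ge1$. The criterion remains valid for all $p\ge2$ among
smooth estimators, and it fails for $p=1$. Suppose next that all linear
combinations of the error coordinates have kurtosis at most a constant
$\kappa>3$. For every fixed design, the minimax relative mean squared error
is asymptotically at least $2/(\nu+2)$ as $p\to\infty$. In the worst case
over designs of rank $k$ and over dimensions, the minimax error is of exact
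order $1/\{1+(N-k-\sqrt{2k})_+\}$. An explicit non-negative unbiased
estimator attains this order whenever $N-k-\sqrt{2k}\ge2$, with no condition
on the leverages or on the spectrum of $\Sigma$. In this worst-case sense,
$k$ regressors cost $k+\sqrt{2k}$ observations, against $k$ under normality.
\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper treats the estimation of the squared Frobenius norm of the error
covariance matrix in a linear model with an arbitrary design. We begin with
the model. The $N\times p$ observation matrix is
\begin{equation}
X=A\Theta+\cE,\qquad \cE=(\varepsilon_1,\ldots,\varepsilon_N)',
\label{eq:model}
\end{equation}
where $N\ge2$, $A$ is a known $N\times k$ matrix of rank $k<N$, and $\Theta$
is an unknown $k\times p$ matrix. The errors $\varepsilon_i$ are i.i.d.\ with
distribution $F\in\cF_p$. Here $\cF_p$ is the set of distributions on
$\mathbb R^p$ with mean $0$, a positive-definite covariance matrix $\Sigma$,
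and finite fourth moments. Put
\[
a=\tr(\Sigma^2),\qquad M=I_N-A(A'A)^{-1}A',\qquad m=N-k .
\]
An estimator $f(X)$ is called unbiased if $E[f(X)]=a$ for all $\Theta$ and
all $F\in\cF_p$.

The parameter $a$ determines the null variance of the test statistics of
Bai and Saranadasa \cite{BS}, Chen and Qin \cite{CQ}, and their successors.
Its estimator is placed under a square root, and it is used when $p$ is far
larger than $N$. One therefore wants it to be non-negative, with a relative
error that does not depend on $p$. Under normality the design causes no
difficulty, because an orthogonal transformation turns the residuals into
$m$ i.i.d.\ vectors. This reduction is not available for other distributions.

For $A=1_N$, the U-statistic of Chen et al.\ \cite{CZZ} and Himeno and Yamada
\cite{HY} has both properties. It can be computed by the U-centering of
Sz\'ekely and Rizzo \cite{SR}, which Zhang \cite{Zhang} describes as a
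least-squares projection with $N(N-3)/2$ residual degrees of freedom.

For general designs, unbiased estimators of fourth-order quantities with
$p=1$ were studied by Anscombe \cite{Ans}, Pukelsheim \cite{Puk80}, and
McCullagh and Pregibon \cite{MP}. Yamada et al.\ \cite{YHTP} gave an unbiased
estimator of $a$ for their GMANOVA test. They remarked that it is
non-negative for a one-way layout, with each group treated separately, but
not for every design. They proved ratio consistency when $p/N$ converges, and
left the removal of that condition open. Lou et al.\ \cite{LZW} obtained an
unbiased and ratio-consistent estimator by splitting the sample. The trace of
the product of two subsample residual covariance matrices is also
non-negative. However, if every $k$ rows of $A$ are linearly independent,
splitting requires $N\ge2k+2$.

A related literature concerns variance components. LaMotte \cite{LaM} and
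Pukelsheim \cite{Puk81} characterized non-negative unbiased estimability
within the class of quadratic estimators. The Hadamard square $M\odot M$
appears in the estimation of unequal variances by Hartley et al.\ \cite{HRK}.
Dobriban and Su \cite{DS} proved that it is nonsingular for almost every
design exactly when $m(m+1)/2\ge N$. The same dimension count is the source
of the term $\sqrt{2k}$ below.

Our question is what the design itself permits, whatever the form of the
estimator. The answer is expressed through
\begin{equation}
\nu=\frac{m(m+1)}2-\rank(M\odot M),\qquad
n_*=\max\{N-k-\sqrt{2k},\,0\}.
\label{eq:nu}
\end{equation}
For $p\ge N$, we prove that a non-negative unbiased estimator exists if and
only if $\nu\ge1$. For example, almost every design with $k=100$ admits one
as soon as $N\ge115$, and almost none does for smaller $N$, whereas splitting
needs $N\ge202$. Under a kurtosis bound $\kappa>3$, the same condition
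$\nu\ge1$ decides whether any estimator, biased or not, improves on the
constant $0$ uniformly in $p$. Under this bound we also show that the minimax
relative mean squared error, in the worst case over designs and dimensions,
is of order $1/(1+n_*)$. Hence ratio consistency uniformly over designs and
dimensions is possible if and only if $n_*\to\infty$. Finally, we show that
the estimator of \cite{YHTP} can be inconsistent when $p$ is unrestricted.

Section~\ref{sec:est} defines the estimator and bounds its variance.
Section~\ref{sec:opt} states the existence theorem and the minimax theorems,
and then returns to the GMANOVA test. Section~\ref{sec:conc} lists what
remains open. The longer proofs are collected in the appendices.

In what follows, $\langle S,T\rangle=\tr(S'T)$, $\|\cdot\|$ is the associated
norm, and $\|Y\|_r=(E|Y|^r)^{1/r}$ for a random variable $Y$. We write
$\dg(S)$ for the vector of diagonal entries of $S$, $S^+$ for the
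Moore--Penrose inverse, $e_i$ for a coordinate vector, and $O$ for a zero
matrix.

\section{Proposed estimator and its variance}
\label{sec:est}

Within the symmetric $N\times N$ matrices, define the subspaces
\[
\cS=\{S: SA=O\},\quad
\cW=\{W\in\cS:\dg(W)=0\},\quad
\cD=\{M\diag(d)M: d\in\mathbb R^N\}.
\]
Let $P_\cW$ be the orthogonal projection onto $\cW$, and put $K=M\odot M$.

\begin{lem}
\label{lem:dec}
The space $\cS$ is the orthogonal sum of $\cW$ and $\cD$, and $\dim\cW=\nu$.
For every symmetric $S$,
\begin{equation}
MSM=P_\cW S+M\diag(\lambda(S))M,\qquad \lambda(S)=K^+\dg(MSM).
\label{eq:dec}
\end{equation}
Moreover, $\nu\ge\max\{\binom m2-k,0\}$, with equality for Lebesgue-almost
every $A$.
\end{lem}

\begin{proof}
The map $S\mapsto MSM$ is the orthogonal projection onto $\cS$, and
$\dim\cS=m(m+1)/2$. For $S\in\cS$ we have
$\langle S,M\diag(d)M\rangle=d'\dg(S)$. Thus $\cW$ is the orthogonal
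complement of $\cD$ in $\cS$. Since $\dg(M\diag(d)M)=Kd$, we get
$\|M\diag(d)M\|^2=d'Kd$ and $\dim\cD=\rank K$. Writing
$MSM=P_\cW S+M\diag(d)M$ and taking diagonals gives $Kd=\dg(MSM)$, which
proves \eqref{eq:dec}. The bound on $\nu$ follows from $\rank K\le N=m+k$.

The following designs attain the bound, and will be used again. Let $\Gamma$
be a graph on $\{1,\ldots,m\}$ with at most $k$ edges, and let $\eta>0$. Let
$V$ be the $N\times m$ matrix whose rows are $e_1',\ldots,e_m'$, then
$\eta(e_i+e_j)'$ for each edge $\{i,j\}$, and then zero rows. Let the columns
of $A(\Gamma,\eta)$ be a basis of the null space of $V'$. For this design,
\begin{equation}
\cW=\{VBV': B=B',\ \dg(B)=0,\ B_{ij}=0\text{ for every edge }\{i,j\}\}.
\label{eq:graph}
\end{equation}
A graph with $\min\{k,\binom m2\}$ edges therefore gives equality. The
entries of $K$ are rational functions of $A$, so $\rank K$ takes its maximal
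value outside a null set.
\end{proof}

Let $G=MXX'M$ be the Gram matrix of the residuals, and let $r=\dg(G)$. For
$\nu\ge1$, we propose
\begin{equation}
\tilde a=\frac{\|P_\cW(XX')\|^2}{2\nu}
=\frac{\tr(G^2)-r'(M\odot M)^+r}{2\nu}.
\label{eq:est}
\end{equation}
The second expression follows from \eqref{eq:dec}. For $A=1_N$, the map
$P_\cW$ is U-centering and $\tilde a$ is the U-statistic mentioned in the
Introduction. The device of subtracting a matrix $M\diag(d)M$ to remove a
diagonal was used in \cite{YHTP} to construct the test statistic, under the
assumption that a linear system is solvable. Here it is applied to $G$, for
which the system always has a solution.

To measure accuracy, fix $\kappa\ge3$ and let $\cF_p(\kappa)$ be the set of
$F\in\cF_p$ that satisfy the following condition.
\begin{enumerate}
\item[D:] $E[(u'\varepsilon_1)^4]\le\kappa\,(u'\Sigma u)^2$ for all
$u\in\mathbb R^p$.
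\end{enumerate}
Condition D is preserved by linear maps. Expanding the fourth power shows
that the assumptions D1 and D2 of \cite{YHTP} imply it, with
$\kappa=3\max_iE[z_i^4]$ in their notation. In particular, it covers
elliptical and independent-component models with bounded kurtosis.

\begin{thm}
\label{thm:var}
Suppose that $\nu\ge1$. For every $p\ge1$, the estimator $\tilde a$ is
non-negative and unbiased. For every $\Theta$ and every $F\in\cF_p(\kappa)$,
\[
\Var\left(\frac{\tilde a}{a}\right)\le27\kappa^2\,\frac m\nu .
\]
\end{thm}

\noindent
The proof is in \ref{app:var}. If $n_*\ge2$, Lemma~\ref{lem:dec} gives
\[
2\nu\ge m^2-2k-m=n_*(m+\sqrt{2k})-m\ge mn_*/2 .
\]
Hence, for every design with $n_*\ge2$,
\begin{equation}
\nu\ge1\quad\text{and}\quad \frac m\nu\le\frac4{n_*}.
\label{eq:mnu}
\end{equation}
No leverage condition is involved, and $k/N$ may tend to $1$.

\section{Existence and minimax risk}
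\label{sec:opt}

\subsection{Existence of a non-negative unbiased estimator}
The next theorem is a converse of the first part of Theorem~\ref{thm:var}.
Its first assertion assumes neither invariance nor regularity of the
estimator.

\begin{thm}
\label{thm:exist}
\begin{enumerate}
\item[(i)] Let $p\ge N$. A non-negative unbiased estimator of $a$ exists if
and only if $\nu\ge1$.
\item[(ii)] Let $p\ge2$. A non-negative unbiased estimator of $a$ that is of
class $C^4$ near $X=O$ exists if and only if $\nu\ge1$.
\end{enumerate}
For almost every design, the condition $\nu\ge1$ is equivalent to
$\binom{N-k}2>k$.
\end{thm}

\noindent
The proof is in \ref{app:exist}.

\begin{remark}
\label{rem:p1}
Assertion (ii) is false for $p=1$. Index $N=10$ observations by the pairs
$\{s,t\}\subset\{1,\ldots,5\}$. Let $V$ have rows $v_{st}'$, where
$v_{st}=e_s+e_t-\frac25 1_5$, and let the columns of $A$ be a basis of the
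null space of $V'$. Then $m=4$. The Gram matrix of the ten matrices
$v_{st}v_{st}'$ is $(35I_{10}+15P+1_{10}1_{10}')/25$, where $P$ is the
adjacency matrix of the Petersen graph. The least eigenvalue of $P$ is $-2$,
so this Gram matrix is nonsingular. The condition $\dg(W)=0$ thus imposes ten
independent constraints on the ten-dimensional space $\cS$, and $\nu=0$.

Now put $y=V'X$ and
\[
f(X)=\frac1{135}\sum_{s=1}^5\prod_{t\ne s}(y_s-y_t).
\]
This quartic form in $y$ is non-negative on $\mathbb R^5$, although it is not
a sum of squares (Lax and Lax \cite{Lax}). It vanishes when $X$ is a
coordinate vector, so it contains no term $\varepsilon_i^4$, and its mean is
the same as under normality. Under normality with error variance $\sigma^2$,
the differences $y_s-y_t$ are jointly distributed as those of five
independent $N(0,3\sigma^2)$ variables. Each product then has mean
$27\sigma^4$. Hence $E[f(X)]=\sigma^4=a$.
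\end{remark}

\subsection{Minimax risk}
We now allow arbitrary estimators, which may depend on $A$, $p$ and $\kappa$.
Define
\[
R_p(A)=\inf_f\ \sup_{\Theta,\ F\in\cF_p(\kappa)}
E\left[\left(\frac{f(X)}a-1\right)^2\right].
\]
The constant estimator $0$ shows that $R_p(A)\le1$.

\begin{thm}
\label{thm:design}
Let $\kappa>3$. For every fixed design $A$,
\[
\frac2{\nu+2}\le\liminf_{p\to\infty}R_p(A)\le\sup_{p\ge1}R_p(A)
\le\frac{27\kappa^2m}{\nu+27\kappa^2m}.
\]
In particular, $\sup_pR_p(A)<1$ if and only if $\nu\ge1$.
\end{thm}

The lower bound is the minimax risk for the scale of a $\chi^2_\nu$ variable,
and it holds however close $\kappa$ is to the normal value $3$. The reason is
that, in high dimension, small relative fluctuations of $\|\varepsilon_i\|^2$
hide the whole component of $G$ in $\cD$. Only the $\nu$ coordinates in $\cW$
remain informative.

The next theorem shows that the factor $m$ in the upper bound cannot be
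removed in general.

\begin{thm}
\label{thm:rate}
Let $\kappa>3$. For all $N\ge2$ and $k<N$,
\[
\frac{\kappa-3}{4\kappa}\cdot\frac1{1+n_*}
\le\sup_A\,\liminf_{p\to\infty}R_p(A)
\le\sup_A\,\sup_{p\ge1}R_p(A)\le\frac{162\kappa^2}{1+n_*},
\]
where $A$ ranges over the $N\times k$ matrices of rank $k$. If $n_*\ge2$, the
risk of $\tilde a$ itself satisfies the upper bound.
\end{thm}

\begin{cor}
\label{cor:cons}
Fix $\kappa>3$ and consider a sequence of pairs $(N,k)$. There are estimators
with $f(X)/a\to1$ in probability, uniformly in $A$, $p$, $\Theta$ and
$F\in\cF_p(\kappa)$, if and only if $N-k-\sqrt{2k}\to\infty$. In that case
$\tilde a$ has this property.
\end{cor}

\noindent
These three results are proved in \ref{app:minimax}.

\subsection{Application to the GMANOVA test}
For one covariance group, the estimator of \cite{YHTP} has the form
\begin{equation}
\hat a=c_1\tr(G^2)-c_2(\tr G)^2-c_3\,r'r,
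\label{eq:three}
\end{equation}
with constants that depend only on $A$. For such estimators, negative values
and failure in high dimension occur together.

\begin{prop}
\label{prop:three}
Suppose that \eqref{eq:three} is unbiased for every $p$. Then either
$\nu\ge1$ and $\hat a$ is identical to $\tilde a$, or both of the following
hold.
\begin{enumerate}
\item[(i)] For every $p\ge2$, $\hat a$ takes negative values.
\item[(ii)] Let $\varepsilon_i=\sqrt{w_i}\,z_i$, where $z_i\sim N_p(0,I_p)$
and $w_i$ is independent of $z_i$ and uniform on $[1/2,3/2]$. Then
$|\hat a|/a\to\infty$ in probability as $p\to\infty$ with $A$ fixed.
\end{enumerate}
The second alternative holds for $A=\diag(1_n,1_n)$ with any $n\ge3$.
\end{prop}

\noindent
The proof is in \ref{app:exist}. The last design describes two samples with a
common covariance matrix, and the errors in (ii) are elliptical. If $p$ grows
sufficiently fast with $n$, then $\hat a$ is inconsistent while $\tilde a$ is
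consistent. Thus the growth condition in \cite[Theorem~2]{YHTP} cannot simply
be deleted. It can be deleted once $\hat a$ is replaced by $\tilde a$, as we
now record.

In the GMANOVA model of \cite{YHTP} there are $g$ independent groups. Group
$s$ has $N_s$ observations $X_s$, a design $A_s$ of rank $k_s$, and i.i.d.\
errors with covariance matrix $\Sigma_s$. The test statistic is
$T=\tr(\cP X'\Omega X\cP')$, where $\cP$ is a known matrix of full row rank
and $\Omega\ne O$ is a known symmetric zero-diagonal matrix with blocks
$\Omega_{st}$. Its null variance is
\[
\sigma_0^2=2\sum_{s,t=1}^g\|\Omega_{st}\|^2\tr(\Psi_s\Psi_t),\qquad
\Psi_s=\cP\Sigma_s\cP'.
\]
Each $X_s\cP'$ follows model \eqref{eq:model}, with a column basis of $A_s$
as its design. Let $m_s$, $\nu_s$ and $\tilde a_s$ be the corresponding
quantities, and let $\hat\Psi_s$ be the residual covariance matrix with
divisor $m_s$. Define $\tilde\sigma_0^2$ by substituting $\tilde a_s$ for
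$\tr(\Psi_s^2)$, and $\tr(\hat\Psi_s\hat\Psi_t)$ for $\tr(\Psi_s\Psi_t)$ when
$s\ne t$.

\begin{cor}
\label{cor:test}
Suppose that the error distribution of every group lies in $\cF_p(\kappa)$
and that every $\nu_s\ge1$. Then $\tilde\sigma_0^2$ is non-negative and
unbiased, and
\[
\Var(\tilde\sigma_0^2/\sigma_0^2)\le27\kappa^2\max_s(m_s/\nu_s).
\]
If $\kappa$ is fixed and $\min_s(N_s-k_s-\sqrt{2k_s})\to\infty$, then
$T/\tilde\sigma_0$ (taken as $0$ when $\tilde\sigma_0=0$) is asymptotically
standard normal whenever $T/\sigma_0$ is, with no further condition on $p$.
\end{cor}

\noindent
The proof is in \ref{app:var}.

\section{Concluding remarks}
\label{sec:conc}
The integer $\nu$ decides whether $\tr(\Sigma^2)$ has a non-negative unbiased
estimator when $p\ge N$. Under a kurtosis bound, it also decides whether
nontrivial accuracy is possible uniformly in the dimension. When $n_*\ge2$,
the estimator \eqref{eq:est} attains the worst-case minimax rate.

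Three questions are not settled here. First, for $2\le p<N$ and $\nu=0$, we
have excluded only estimators that are smooth near the origin. Second, the
minimax lower bounds concern the class $\cF_p(\kappa)$ and let $p\to\infty$
for a fixed design. They do not say how large $p$ must be before the extra
cost $\sqrt{2k}$ appears, and smaller classes of distributions may allow
better rates. Third, Theorem~\ref{thm:rate} is sharp for the least favourable
design, but for an individual design the bounds of Theorem~\ref{thm:design}
can differ by a factor of order $m$.

\appendix
\section{Derivation of the variance bound}
\label{app:var}
Under every $F\in\cF_p$, the variables $\varepsilon_i'\varepsilon_j$, $i<j$,
are centered and uncorrelated, with variance $a$. Therefore, for a symmetric
$W$ with zero diagonal,
\begin{equation}
E[\langle W,\cE\cE'\rangle^2]=2a\|W\|^2 .
\label{eq:second}
\end{equation}
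Call a random variable $Y$ \emph{$\beta$-regular} if
$E[Y^4]\le\beta(E[Y^2])^2$. We need the following standard moment
comparisons.

\begin{lem}
\label{lem:mom}
Let $F\in\cF_p(\kappa)$.
\begin{enumerate}
\item[(i)] If $Y_1,\ldots,Y_n$ are $\beta$-regular, then
$\|\sum_sY_s^2\|_2\le\beta^{1/2}E[\sum_sY_s^2]$.
\item[(ii)] A sum of independent centered $\kappa$-regular variables is
$\kappa$-regular. In particular, so is every linear form in $\cE$.
\item[(iii)] For $I\subset\{1,\ldots,N\}$, every bilinear form in
$(\varepsilon_i)_{i\in I}$ and $(\varepsilon_j)_{j\notin I}$ is
$\kappa^2$-regular.
\item[(iv)] If $W$ is symmetric with zero diagonal, then
$Q=\langle W,\cE\cE'\rangle$ is $4\kappa^2$-regular.
\end{enumerate}
\end{lem}

\begin{proof}
Assertion (i) is Minkowski's inequality. Assertion (ii) follows from
$\kappa\ge3$ and
$E[(\sum_iY_i)^4]=\sum_iE[Y_i^4]+3\sum_{i\ne j}E[Y_i^2]E[Y_j^2]$.

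For (iii), condition on the rows outside $I$ and apply (ii). The conditional
second moment is a sum of squares of linear forms in those rows, to which (i)
and (ii) apply.

For (iv), let $I$ be a uniformly distributed subset, and put
$Q_I=\sum_{i\in I,j\notin I}W_{ij}\varepsilon_i'\varepsilon_j$. Then
$Q=4E_I[Q_I]$ and $E_I\|Q_I\|_2^2=a\|W\|^2/4$. By (iii) and
\eqref{eq:second},
\[
\|Q\|_4\le4\kappa^{1/2}E_I\|Q_I\|_2\le2(\kappa a)^{1/2}\|W\|
=(2\kappa)^{1/2}\|Q\|_2 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}
Let $W_1,\ldots,W_\nu$ be an orthonormal basis of $\cW$. Since $W_sA=O$,
\[
Q_s:=\langle W_s,XX'\rangle=\langle W_s,\cE\cE'\rangle .
\]
Put $H=P_\cW(XX')=\sum_sQ_sW_s$ and $Z=\|H\|^2=\sum_sQ_s^2=2\nu\tilde a$. By
\eqref{eq:second}, $E[Z]=2\nu a$, which proves unbiasedness.

For each $i$, write
\[
Q_s=Q_s^{(i)}+\Delta_{si},\qquad
\Delta_{si}=2\varepsilon_i'\cE'W_se_i .
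\]
Because $W_s$ has zero diagonal, neither $Q_s^{(i)}$ nor $\cE'W_se_i$
involves $\varepsilon_i$. The Efron--Stein inequality \cite{ES} gives
$\Var Z\le\sum_iE[(Z-Z_i)^2]$ for any square-integrable $Z_i$ that are
functions of $(\varepsilon_j)_{j\ne i}$. Taking $Z_i=\sum_s(Q_s^{(i)})^2$, we
obtain $\Var Z\le8T_1+2T_2$, where
\[
T_1=\sum_iE\Big[\Big(\sum_sQ_s^{(i)}\Delta_{si}\Big)^2\Big],\qquad
T_2=\sum_iE\Big[\Big(\sum_s\Delta_{si}^2\Big)^2\Big].
\]

To bound $T_1$, note that $\sum_sQ_s^{(i)}\Delta_{si}=2\varepsilon_i'h_i$
with
\[
h_i=\sum_sQ_s^{(i)}\cE'W_se_i=E[\cE'He_i\mid\varepsilon_j,\ j\ne i].
\]
Jensen's inequality and $H=MH$ give
\[
T_1=4\sum_iE\|\Sigma^{1/2}h_i\|^2\le4E\|\Sigma^{1/2}\cE'H\|^2
\le4E\big[Z\,\|M\cE\Sigma^{1/2}\|^2\big].
\]
By Lemma~\ref{lem:mom}(i) and (iv), $\|Z\|_2\le4\kappa\nu a$. The variable
$\|M\cE\Sigma^{1/2}\|^2$ has mean $ma$, so its $L^2$ norm is at most
$\kappa^{1/2}ma$ by Lemma~\ref{lem:mom}(i) and (ii). The Cauchy--Schwarz
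inequality yields $T_1\le16\kappa^{3/2}m\nu a^2$.

To bound $T_2$, put $\ell_i=\sum_s\|W_se_i\|^2$, so that $\sum_i\ell_i=\nu$.
If $b_1,\ldots,b_m$ is an orthonormal basis of the range of $M$, Bessel's
inequality gives
\[
\ell_i=\sum_{j=1}^m\sum_s\langle W_s,b_je_i'\rangle^2\le m .
\]
Since $E[\sum_s\Delta_{si}^2]=4a\ell_i$, Lemma~\ref{lem:mom}(i) and (iii)
give $T_2\le16\kappa^2a^2\sum_i\ell_i^2\le16\kappa^2m\nu a^2$.

Combining the two bounds and using $\kappa\ge3$,
\[
\Var\left(\frac{\tilde a}a\right)=\frac{\Var Z}{4\nu^2a^2}
\le(32\kappa^{3/2}+8\kappa^2)\frac m\nu\le27\kappa^2\frac m\nu .
\]

\subsection{Proof of Corollary~\ref{cor:test}}
Non-negativity and unbiasedness follow from Theorem~\ref{thm:var} and the
independence of the groups. In model \eqref{eq:model}, let
$\hat\Sigma=\cE'M\cE/m$ and let $B$ be non-negative definite. Then
\begin{align*}
m^2\Var(\tr(\hat\Sigma B))
&=\sum_iM_{ii}^2\Var(\varepsilon_i'B\varepsilon_i)
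+2\sum_{i\ne j}M_{ij}^2\tr(\Sigma B\Sigma B)\\
&\le\kappa m\{\tr(\Sigma B)\}^2,
\end{align*}
by Lemma~\ref{lem:mom}(i) and $\|M\|^2=m$. Apply this to group $s$
conditionally on group $t$, and then to group $t$. The relative variance of
$\tr(\hat\Psi_s\hat\Psi_t)$ is at most
\[
(1+\kappa/m_s)(1+\kappa/m_t)-1\le3\kappa^2\max_u(m_u/\nu_u),
\]
where we used $\nu_u\le m_u^2$. The ratio $\tilde\sigma_0^2/\sigma_0^2$ is a
convex combination of the ratios of the individual estimators to their means.
Minkowski's inequality therefore gives the variance bound. The last assertion
follows from \eqref{eq:mnu} and Slutsky's theorem.

\section{Non-negative unbiased estimators}
\label{app:exist}
We use polarization in the underlying distribution, a device that goes back
to Halmos \cite{Hal}. Let $\mathcal G$ be the group of $N\times N$ signed
permutation matrices, and put $C_N=2^N(N-2)!$.

\begin{lem}
\label{lem:pol}
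If $f$ is unbiased, then for all $\Theta$ and all $Y=(y_1,\ldots,y_N)'$,
\begin{equation}
\sum_{\Pi\in\mathcal G}f(A\Theta+\Pi Y)=C_N\sum_{i\ne j}(y_i'y_j)^2 .
\label{eq:pol}
\end{equation}
Every non-negative function $f$ that satisfies \eqref{eq:pol} also satisfies
\begin{equation}
0\le f(A\Theta+Y)\le C_N\sum_{i\ne j}(y_i'y_j)^2 .
\label{eq:dom}
\end{equation}
\end{lem}

\begin{proof}
Let $F_i$ be the uniform distribution on $\{y_i,-y_i\}$, and fix a finitely
supported $F_0\in\cF_p$. Every mixture $\sum_{i=0}^Nt_iF_i$ with $t_0>0$ lies
in $\cF_p$, and both sides of the unbiasedness equation are polynomials in
the weights. Let $t_0\to0$ and make the equation homogeneous. For all
$t_1,\ldots,t_N\ge0$ we obtain
\[
\sum_{j_1,\ldots,j_N=1}^Nt_{j_1}\cdots t_{j_N}
E_{F_{j_1}\otimes\cdots\otimes F_{j_N}}[f(A\Theta+\cE)]
=\Big(\sum_it_i\Big)^{N-2}\sum_{i,j}t_it_j(y_i'y_j)^2 .
\]
Comparing the coefficients of $t_1\cdots t_N$ gives \eqref{eq:pol}. Keeping
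only the term $\Pi=I_N$ gives \eqref{eq:dom}.
\end{proof}

\begin{lem}
\label{lem:quad}
Let $p\ge2$, and let $\varphi$ be a quadratic form on $\cS$. If
$f(X)=\varphi(MXX'M)$ is non-negative and satisfies \eqref{eq:pol}, then
$\varphi$ vanishes on $\cD$.
\end{lem}

\begin{proof}
Apply \eqref{eq:dom} to matrices $Y$ with at most two nonzero rows, chosen
orthogonal to each other. The quadratic form $d\mapsto\varphi(M\diag(d)M)$
then vanishes at every non-negative $d$ with at most two nonzero entries.
Hence all its coefficients are zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}
If $\nu\ge1$, the polynomial $\tilde a$ has the required properties. The last
sentence of the theorem follows from Lemma~\ref{lem:dec}. It remains to
derive a contradiction when $\nu=0$ and $f$ is non-negative and unbiased.

(i) Since $\lambda$ is linear, there is $\delta>0$ such that
$d=1_N+\lambda(YY'-I_N)$ has positive entries for every $Y$ in
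\[
\mathcal U=\{Y\in\mathbb R^{N\times p}:\|YY'-I_N\|<\delta\}.
\]
Let $Y\in\mathcal U$. Since $P_\cW=0$, \eqref{eq:dec} gives
$MYY'M=M\diag(d)M$. Because $p\ge N$, there is an $N\times p$ matrix $Y_1$
with $Y_1Y_1'=\diag(d)$. The rows of $MY$ and of $MY_1$ have the same Gram
matrix, so $MY=MY_1U$ for an orthogonal $p\times p$ matrix $U$. Thus
$Y=A\Theta+Y_1U$ for some $\Theta$. The rows of $Y_1U$ are mutually
orthogonal, and \eqref{eq:dom} gives $f(Y)=0$.

The set $\mathcal U$ is invariant under $\mathcal G$. By \eqref{eq:pol} with
$\Theta=O$, every $Y\in\mathcal U$ must have mutually orthogonal rows. This
is false, since for $p\ge N$ every positive-definite matrix is of the form
$YY'$.

(ii) By \eqref{eq:dom} with $Y=MX$, we have $0\le f(X)\le C_N\|MX\|^4$. The
Taylor terms of $f$ at $O$ of degree less than four therefore vanish, and
\[
f_4(X)=\lim_{t\downarrow0}t^{-4}f(tX)
\]
is a non-negative quartic form. It inherits \eqref{eq:pol} and the bound
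$f_4(X)\le C_N\|MX\|^4$. The polynomial $\Theta\mapsto f_4(X+A\Theta)$ is
bounded, hence constant, and so $f_4(X)=f_4(MX)$.

These properties are preserved when $f_4(XU)$ is averaged over orthogonal
$U$. We may thus assume that $f_4(XU)=f_4(X)$. By the first fundamental
theorem for the orthogonal group \cite{Weyl}, an invariant polynomial in
several vectors is a polynomial in their inner products. Hence
$f_4(X)=\varphi(MXX'M)$ for a quadratic form $\varphi$. By
Lemma~\ref{lem:quad}, $\varphi$ vanishes on $\cD$, which equals $\cS$ because
$\nu=0$. Thus $f_4=0$, contrary to \eqref{eq:pol}.

\subsection{Proof of Proposition~\ref{prop:three}}
Write $\hat a=\varphi(G)$, and decompose $G=H+D$ with $H\in\cW$ and
$D\in\cD$. Since $H$ has zero diagonal and is orthogonal to $D$,
\[
\hat a=c_1\|H\|^2+\varphi(D).
\]
If $\varphi$ vanishes on $\cD$, unbiasedness and \eqref{eq:second} give
$2\nu c_1=1$. Then $\nu\ge1$ and $\hat a=\tilde a$.

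Suppose that $\varphi$ does not vanish on $\cD$. Lemmas~\ref{lem:pol} and
\ref{lem:quad} give (i). In (ii) we have $a=p$, and $G/p\to M\diag(w)M$ in
probability. Hence $\hat a/p^2\to\varphi(M\diag(w)M)$. The limit is a nonzero
polynomial in $w$, so it is nonzero almost surely. This proves (ii).

Finally, with $\mu=\dg(M)$,
\[
\varphi(M\diag(d)M)=d'(c_1K-c_2\mu\mu'-c_3K^2)d .
\]
For $A=\diag(1_n,1_n)$, we have $\mu=(1-1/n)1_N$, and $K$ is block diagonal
with two blocks $(1-2/n)I_n+n^{-2}1_n1_n'$. If the form vanished, its
off-diagonal block would give $c_2=0$. For $n\ge3$, the matrix $K$ has the
distinct positive eigenvalues $1-2/n$ and $1-1/n$. Then $c_1K=c_3K^2$ would
give $c_1=c_3=0$, contrary to unbiasedness.

\section{Derivation of the minimax bounds}
\label{app:minimax}
Let $\pi$ be a prior distribution on a compact interval
$J\subset(0,\infty)$. For an observation $Y$ whose distribution depends on
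$\theta\in J$, define the Bayes risk
\[
\rho_\pi(Y)=\inf_\delta\int
E_\theta\big[(\delta(Y)/\theta-1)^2\big]\,\pi(d\theta).
\]
We use three elementary facts.
\begin{enumerate}
\item[B1:] If $\tilde Y$ is generated from $Y$ by a Markov kernel that does
not depend on $\theta$, then $\rho_\pi(\tilde Y)\ge\rho_\pi(Y)$. This follows
from the convexity of the loss.
\item[B2:] If $Y_n\to Y$ in total variation for each $\theta$, then
$\rho_\pi(Y_n)\to\rho_\pi(Y)$. Indeed, $\delta$ may be restricted to take
values in $J$, and the loss is then bounded.
\item[B3:] Suppose that $Y$ has a Lebesgue density and is independent of
$(Z_n,T)$, and that $Z_n\to0$ in probability. Then $(Y+Z_n,T)\to(Y,T)$ in
total variation. To see this, condition on $(Z_n,T)$ and use the continuity
of translation in $L^1$.
\end{enumerate}

\subsection{Reduction to a limit experiment}
Let $w_1,\ldots,w_N$ be i.i.d.\ positive variables with $E[w_1]=1$ and
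$3E[w_1^2]\le\kappa$. Let $\xi_{ij}$, $i<j$, be independent standard normal
variables, independent of $w$. Let $\Xi$ be the symmetric zero-diagonal
matrix with entries
\[
\Xi_{ij}=\sqrt{\theta w_iw_j}\,\xi_{ij},\qquad i<j .
\]

\begin{lem}
\label{lem:limit}
If $\kappa>3$, then $\liminf_{p\to\infty}R_p(A)\ge\rho_\pi(P_\cW\Xi)$ for
every $A$ and every $\pi$.
\end{lem}

\begin{proof}
Fix an integer $q\ge N$ and a number $L>0$, and let $p>q$. Choose
$\gamma\in(0,1)$ with $3+\gamma^2\le\kappa$. Independently of each other and
of $w$, let $z_i\sim N_q(0,I_q)$, let $u_i$ be uniform on
$[1-\gamma,1+\gamma]$, and let $s_i$ be uniform on the unit sphere of
$\mathbb R^{p-q}$. Let $\cE_0$ have the i.i.d.\ rows
\[
\big((\theta/q)^{1/4}\sqrt{w_i}\,z_i',\ \sqrt{Lu_i}\,s_i'\big).
\]
Linear forms in the first block are $3E[w_1^2]$-regular, and those in the
second block are $(3+\gamma^2)$-regular. By Lemma~\ref{lem:mom}(ii), the
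distribution of a row lies in $\cF_p(\kappa)$, and so do all its rotations.
For these distributions,
\[
a=\theta+b_p,\qquad b_p=L^2/(p-q).
\]

Draw independently $\theta$ from $\pi$, a Haar orthogonal $p\times p$ matrix
$U$, and a standard normal $k\times p$ matrix $\Theta_0$. For $\tau>0$, put
$X=\tau A\Theta_0+\cE_0U$. This defines a prior on the pairs $(\Theta,F)$.
Since $f-a=(f-b_p)-\theta$,
\[
R_p(A)\ge(1+b_p/\min J)^{-2}\rho_\pi(X).
\]
We let $\tau$, $p$, $L$ and $q$ tend to infinity, in this order.

\emph{Step 1.} The matrix $X$ is in one-to-one correspondence with
\[
\big(\Theta_0+\tau^{-1}(A'A)^{-1}A'\cE_0U,\ M\cE_0U\big).
\]
By B3, this pair converges in total variation to $(\Theta_0,M\cE_0U)$ as
$\tau\to\infty$. Two matrices whose rows have the same Gram matrix differ by
a right orthogonal factor. Hence the conditional distribution of the limit
pair, given $G=M\cE_0\cE_0'M$, does not depend on $\theta$. By B1 and B2,
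\[
R_p(A)\ge(1+b_p/\min J)^{-2}\rho_\pi(G).
\]

\emph{Step 2.} We have $\cE_0\cE_0'=C+L\diag(u)+Z_p$, where
\[
C_{ij}=\sqrt{\theta w_iw_j/q}\;z_i'z_j ,
\]
and $Z_p$ has zero diagonal and off-diagonal entries
$L\sqrt{u_iu_j}\,s_i's_j$. As $p\to\infty$, $b_p\to0$ and $Z_p\to0$ in
probability. The matrix $C$ is independent of $(Z_p,u)$. Given $w$, it is a
nonsingular Wishart matrix, so it has a density on the symmetric matrices.
By B2 and B3,
\[
\liminf_{p\to\infty}R_p(A)\ge\rho_\pi\big(M\{C+L\diag(u)\}M\big).
\]

\emph{Step 3.} By \eqref{eq:dec},
\[
M\{C+L\diag(u)\}M=P_\cW C+L\,M\diag\big(u+L^{-1}\lambda(C)\big)M .
\]
This is a function of $(u+L^{-1}\lambda(C),P_\cW C)$. By B3, that pair
converges in total variation to $(u,P_\cW C)$ as $L\to\infty$. The vector $u$
is independent of $C$, and its distribution does not depend on $\theta$.
Hence B1 and B2 give
\[
\liminf_{p\to\infty}R_p(A)\ge\rho_\pi(P_\cW C).
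\]

\emph{Step 4.} The matrix $P_\cW C$ depends only on the off-diagonal entries
of $C$. Given $z_1,\ldots,z_{j-1}$, the vector $(z_i'z_j/\sqrt q)_{i<j}$ is
centered normal with covariance matrix $(z_i'z_l/q)_{i,l<j}$. This matrix
tends to the identity in probability as $q\to\infty$. By induction on $j$,
the array $(z_i'z_j/\sqrt q)_{i<j\le N}$ converges in total variation to
$(\xi_{ij})_{i<j\le N}$. (Much finer results of this kind are known; see
\cite{BDER}.) Thus $P_\cW C\to P_\cW\Xi$ in total variation, and B2 completes
the proof.
\end{proof}

The next lemma is the classical minimax bound for a scale family; see
\cite[Chapter~5]{LC}. We include its proof because we need compactly
supported priors. Let $\pi_t$ be the prior under which $\log\theta$ is
uniform on $[-t,t]$.

\begin{lem}
\label{lem:scale}
Let $\zeta>0$ have a density that does not depend on $\theta$, with
$E[\zeta^2]<\infty$. Then
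\[
\liminf_{t\to\infty}\rho_{\pi_t}(\theta\zeta)
\ge1-\frac{(E[\zeta])^2}{E[\zeta^2]} .
\]
\end{lem}

\begin{proof}
Put $y=\theta\zeta$. Given $\zeta$, the variable $\log y$ is uniform on
$[\log\zeta-t,\log\zeta+t]$. Writing $b=\delta(y)/y$, we get
\[
\rho_{\pi_t}(\theta\zeta)=\frac1{2t}\int_0^\infty
\min_bE\big[(b\zeta-1)^2\,1\{|\log(y/\zeta)|\le t\}\big]\,\frac{dy}y .
\]
For $t>1$, restrict the integral to $|\log y|\le t-\sqrt t$. The right side
is at least
\[
(1-t^{-1/2})\min_bE\big[(b\zeta-1)^2\,1\{|\log\zeta|\le\sqrt t\}\big],
\]
which converges to the stated value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}
Take $w_i=1$ in Lemma~\ref{lem:limit}. If $\nu\ge1$, the coordinates of
$P_\cW\Xi$ in an orthonormal basis of $\cW$ are i.i.d.\ $N(0,2\theta)$. Half
their sum of squares is sufficient, and it equals $\theta\zeta$ with
$\zeta\sim\chi^2_\nu$. Lemma~\ref{lem:scale} gives the lower bound
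$1-\nu/(\nu+2)=2/(\nu+2)$. If $\nu=0$, then $P_\cW\Xi=O$, and
\[
\rho_{\pi_t}(O)=1-\frac{(E[\theta^{-1}])^2}{E[\theta^{-2}]}
=1-\frac{\tanh t}t\to1 .
\]

The upper bound is trivial for $\nu=0$. For $\nu\ge1$, put
$v=27\kappa^2m/\nu$. By Theorem~\ref{thm:var}, the risk of $\tilde a/(1+v)$
is at most $(v+v^2)/(1+v)^2=v/(1+v)$.

\subsection{Proof of Theorem~\ref{thm:rate}}
If $n_*\ge2$, Theorem~\ref{thm:var} and \eqref{eq:mnu} bound the risk of
$\tilde a$ by $108\kappa^2/n_*\le162\kappa^2/(1+n_*)$. If $n_*<2$, the upper
bound follows from $R_p(A)\le1$.

For the lower bound we use the designs $A(\Gamma,\eta)$. If $n_*=0$, then
$k\ge\binom m2$. The complete graph gives $\nu=0$, and
Theorem~\ref{thm:design} applies.

Now let $n_*>0$, and put $c=\lceil2n_*\rceil$ and $\alpha=3/(\kappa-3)$. Let
the $w_i$ have the gamma distribution with shape $\alpha$ and mean $1$, so
that $3E[w_1^2]=\kappa$. By \eqref{eq:graph}, observing $P_\cW\Xi$ is
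equivalent to observing the entries $(V'\Xi V)_{ij}$ for the pairs $i<j$ that
are not edges of $\Gamma$. We show that $\Gamma$, $\eta$ and $t$ can be
chosen so that
\begin{equation}
\rho_{\pi_t}(P_\cW\Xi)>\frac1{2(1+\alpha c)} .
\label{eq:goal}
\end{equation}

\emph{Case 1: $c\le m/2$.} Let $\Gamma$ be the union of the complete graphs
on $\{1,\ldots,c\}$ and on $\{c+1,\ldots,m\}$. It has
$\binom m2-c(m-c)\le k$ edges, because
\[
c(m-c)\ge n_*m\ge\frac{m^2-2k}2\ge\binom m2-k .
\]
Given $w$, the vector $((V'\Xi V)_{ij})_{i\le c<j\le m}$ is centered normal.
As $\eta\to0$, its covariance matrix tends to the nonsingular diagonal matrix
with entries $\theta w_iw_j$. The vector therefore converges in total
variation to $(\Xi_{ij})_{i\le c<j\le m}$.

The limit can be generated from $(\theta w_1,\ldots,\theta w_c)$ without
knowledge of $\theta$. That vector can in turn be generated from
$\theta\zeta$, where $\zeta=w_1+\cdots+w_c$, because
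$(w_1,\ldots,w_c)/\zeta$ is independent of $\zeta$. The variable $\zeta$ is
gamma with shape $\alpha c$, so
\[
1-\frac{(E[\zeta])^2}{E[\zeta^2]}=\frac1{1+\alpha c}.
\]
Choose $t$ large by Lemma~\ref{lem:scale}, and then $\eta$ small by B1 and
B2. This gives \eqref{eq:goal}.

\emph{Case 2: $c>m/2$.} Let $\Gamma$ have no edges. The observation is then
$(\Xi_{ij})_{i<j\le m}$. It can be generated from
$(\sqrt\theta\,w_i)_{i\le m}$, and hence from $\theta\zeta$ with
$\zeta=(w_1+\cdots+w_m)^2$. With $b=\alpha m$,
\[
1-\frac{(E[\zeta])^2}{E[\zeta^2]}=\frac{4b+6}{(b+2)(b+3)}
\ge\frac3{b+3}\ge\frac1{1+\alpha c}.
\]
Lemma~\ref{lem:scale} and B1 again give \eqref{eq:goal}.

Finally, $c<2n_*+1$ implies
\[
1+\alpha c\le2(1+\alpha)(1+n_*)=\frac{2\kappa}{\kappa-3}(1+n_*).
\]
The lower bound follows from \eqref{eq:goal} and Lemma~\ref{lem:limit}.

\subsection{Proof of Corollary~\ref{cor:cons}}
Sufficiency follows from Theorem~\ref{thm:rate} and Chebyshev's inequality.
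Conversely, suppose that $n_*$ is bounded along a subsequence. In the
preceding proof, $c$ is then bounded, and so is $m$ in Case 2. Only finitely
many distributions of $\zeta$ occur, so a single value of $t$ serves the
whole subsequence, including the terms with $n_*=0$.

For each term, the proof of Lemma~\ref{lem:limit} then supplies a dimension
and a prior under which $a\in[e^{-t},2e^t]$ and the Bayes risk exceeds a
fixed positive constant. A uniformly ratio-consistent estimator, truncated to
this interval, would have Bayes risk tending to zero. This is a
contradiction.

\end{document}
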